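# The Inclusion Problem for Error-Free Teams with Bounded Mind Changes Is Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathrm{BC}_n$ be the model of Jain, Stephan and Terwijn in which a recursive function is learned, without anomalies, with at most $n$ semantic mind changes. They left open how the team criteria $[a,b]\mathrm{BC}_n$ are related. We give an algorithm that decides all inclusions between these criteria. It also covers the syntactic criteria $[a,b]\mathrm{Ex}_n$, and asymmetric teams in which every member has its own finite bound on mind changes of either kind. Decidability was known for teams that make no mind changes. From the characterization behind the algorithm we derive that $[1,b]\mathrm{BC}_m\subseteq[1,b']\mathrm{BC}_n$ if and only if $b\le b'\lfloor (n+1)/(m+1)\rfloor$. In particular, no team size makes up for one semantic mind change.

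**Keywords.** Inductive inference, behaviourally correct learning, mind changes, team learning, infinite games.

## 1 Introduction

In Gold's model [9], a learner reads the values of a recursive function and conjectures programs for it. An Ex-learner has to settle on one correct program. A BC-learner [4,6] only has to be correct from some point on. Smith [16] studied teams of learners, and one writes $[a,b]\mathcal I$ for the classes on which $b$ learners can ensure that at least $a$ of them succeed in the sense of $\mathcal I$. The basic question about teams is the *inclusion problem*: when can one kind of team be replaced by another? For Ex and BC the answer depends only on $\lfloor b/a\rfloor$ [14,15].

Bounds on mind changes make the problem much harder. Already $[2,4]\mathrm{Ex}_0$ differs from $[1,2]\mathrm{Ex}_0$ [10], and Ambainis [1] surveys the long effort to understand success ratios just below $1/2$. Ambainis, Apsītis, Freivalds and Smith [2] showed, using a game and the asymmetric teams of [3], that inclusion between the criteria $[a,b]\mathrm{Ex}_0$ is decidable. With mind changes, special cases have been settled. Daley and Kalyanasundaram [7] treated one mind change and high success ratios, and Kalyanasundaram and Velauthapillai [12] treated the teams $[1,b]\mathrm{Ex}_n$. We know of no earlier general decision procedure.

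Jain, Stephan and Terwijn [11] introduced the criteria $\mathrm{BC}_n$, which count a mind change only when the function computed by the hypothesis changes. They left the relations between the teams $[a,b]\mathrm{BC}_n$ open [11, Section 5]. These teams pose a new difficulty. A $\mathrm{BC}_1$-learner may output infinitely many programs, and an apparent mind change may disappear when a slow computation halts. It can therefore threaten to use its one mind change again and again. Indeed, $\mathrm{BC}_1$ is contained in no criterion $[1,b]\mathrm{Ex}_n$ [11, Corollary 20].

We prove that the inclusion problem is decidable for all teams of error-free function learners with finite bounds on their semantic or syntactic mind changes (Theorem 2). In Section 3 we replace learners by processes that move markers on a tree. In Section 4 we describe a finite object, called a *good set*, whose existence is decidable and is equivalent to the inclusion. Sections 5 and 6 prove the two directions of this equivalence. They do not use the result of [2].

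In Section 7 we solve the problem explicitly for $\mathrm{BC}_n$-teams in which one member has to succeed, where it turns out to be bin packing. We also extend the algorithm to the criteria $[a,b]\mathrm{Ex}$ and $[a,b]\mathrm{BC}$.

Reducing inclusion problems to games is an idea found in [2,13]. The anchors of Section 3 adapt the seeds of [11]. The use of many identical copies in Section 6 resembles arguments from the verification of systems with many processes [8].

## 2 Preliminaries and Notation

We regard $\mathbb N^*$ as a tree growing downward, with prefix order $\preceq$, and functions as its infinite paths. We write $f[n]$ for $f(0)\ldots f(n-1)$ and $\varphi_e$ for the $e$-th partial recursive function. The *height* of a finite tree is the largest number of vertices on a path from the root.

A *learner* is a recursive map $M:\mathbb N^*\to\mathbb N\cup\{?\}$ that outputs "?" only before its first hypothesis. It *BC-learns* $f$ if $\varphi_{M(f[n])}=f$ for almost all $n$. It *Ex-learns* $f$ if in addition $M(f[n])$ converges. A change from hypothesis $e$ to $e'\ne e$ is a *syntactic* mind change, and it is *semantic* if $\varphi_e\neq\varphi_{e'}$. The criteria $\mathrm{Ex}_n$ and $\mathrm{BC}_n$ allow at most $n$ syntactic and at most $n$ semantic mind changes on $f$, respectively.

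**Definition 1** A *team scheme* consists of a finite set $I$ of *members* and a nonempty, upward closed family $\mathcal A$ of nonempty subsets of $I$. Each member $i$ has a *bound* $k_i\ge1$ and is either *syntactic* or *semantic*. A learner for $i$ *succeeds* on $f$ if it $\mathrm{Ex}_{k_i-1}$-learns or $\mathrm{BC}_{k_i-1}$-learns $f$, respectively. A class $\mathcal C$ is in $[\mathcal A]$ if there are learners $M_i$ such that $\{i: M_i\text{ succeeds on }f\}\in\mathcal A$ for all $f\in\mathcal C$.

For $1\le a\le b$, the criterion $[a,b]\mathrm{BC}_n$ has $b$ semantic members with bound $n+1$, and $\mathcal A$ consists of the sets of size at least $a$. Syntactic members give $[a,b]\mathrm{Ex}_n$.

**Theorem 2** *There is an algorithm that, given two team schemes, decides whether $[\mathcal A]\subseteq[\mathcal B]$.*

We use the theorem of Büchi and Landweber [5]. Suppose that two players alternately choose letters from a finite alphabet, and that the winning condition is given by a monadic second-order sentence about the resulting infinite word. Then one of the players has a finite-state winning strategy, and both the winner and such a strategy can be computed.

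## 3 A normal form for learners

**Definition 3** Let $V$ be a finite set of members. A *marked tree* is a finite rooted tree in which members may have *starts* at vertices and may *label* edges. For each $v\in V$ we require the following.

- (M1) The member $v$ labels at most one edge out of any vertex $x$. If it labels one, then it has a start at $x$ or labels the edge into $x$.
- (M2) If $v$ is semantic, it does not both have a start at $x$ and label the edge into $x$.
- (M3) On each path, $v$ has at most $k_v$ starts.

We say that $v$ has a *tip* at $x$ if it has a start at $x$ or labels the edge into $x$, but labels no edge out of $x$. There are two *operations*, both of which preserve (M1)–(M3).

- *Advance.* If $v$ has a tip at $x$, it labels the edge to a child $y$. If $v$ is semantic and has a start at $y$, this start is removed.
- *Cancel.* If $v$ is semantic, has a start and a tip at $x$, and has another start above $x$, then the start at $x$ is removed.

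Fix a recursive enumeration $\sigma_0,\sigma_1,\ldots$ of $\mathbb N^*$, without repetitions, in which every string comes after its proper prefixes. A *process* is a recursive construction of marked trees. At stage $s$ it *creates* the vertex $\sigma_s$, possibly with starts, and then performs finitely many operations.

A start that is never removed is *permanent*. By (M1), in the limit every maximal interval of $v$-labelled edges on a path $f$ begins at a permanent start. So there are at most $k_v$ such intervals. We say that $v$ *follows* $f$ if it labels infinitely many, and hence almost all, edges of $f$.

For fixed $v$, let $g_\tau$ be the union of $\tau$ and all strings reached from $\tau$ along $v$-labelled edges. This function is partial recursive uniformly in $\tau$.

**Proposition 4**

(a) *For every process there are learners $M_v$ such that $M_v$ succeeds on every function that $v$ follows.*

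(b) *From learners $M_v$ one can compute a process, with no starts at strings of length less than 2, in which $v$ follows every function on which $M_v$ succeeds.*

**Proof.** We treat one member $v$ at a time and write $k=k_v$.

(a) On input $\sigma$, find the longest $\tau\preceq\sigma$ that was created with a start, and output the program $e_\tau$ described below. If there is no such $\tau$, output "?".

If $v$ is syntactic, let $e_\tau$ compute $g_\tau$. At most $k$ programs are output on $f$, and if $v$ follows $f$, the last of them computes $f$.

If $v$ is semantic, $e_\tau$ waits until the start at $\tau$ is cancelled or $v$ labels an edge incident with $\tau$. If the cancellation comes first, $e_\tau$ simulates $e_{\tau'}$, where $\tau'$ is the longest proper prefix of $\tau$ created with a start. If the label comes first, it computes $g_\tau$.

Suppose that a maximal labelled interval on $f$ begins at $\pi$. By induction, $\varphi_{e_\tau}=g_\pi$ for every vertex $\tau$ of the interval that was created with a start. Hence $\varphi_{e_\tau}=\varphi_{e_{\tau'}}$ whenever the start at $\tau$ is removed, by either operation. So semantic mind changes occur only at permanent starts. The first start on $f$ is permanent and causes no mind change, so there are at most $k-1$ of them. If $v$ follows $f$, its last interval has $g_\pi=f$.

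(b) Call the edge from $\sigma$ to $\sigma a$ *sound* if $M_v(\sigma)\ne{?}$ and $\varphi_{M_v(\sigma)}$ extends $\sigma a$. At most one edge out of any string is sound. We enumerate the sound edges and advance only along edges known to be sound.

If $v$ is syntactic, create $\sigma$ with a start when (M3) permits it, $M_v(\sigma)\neq{?}$, and either $|\sigma|=2$, or $|\sigma|>2$ and the output has just changed. Advance whenever possible. If $M_v$ succeeds on $f$, then $v$ follows $f$ from its last start on $f$.

If $v$ is semantic, we use three rules.

- Create $\sigma$ with a start if $|\sigma|\ge2$, (M3) permits it, and some edge on the path to $\sigma$ is known to be sound and lies below all strings on this path that were created with a start. Fix such an edge as the *anchor* of the new start.
- Advance whenever possible, except that a tip at a start waits until all edges from the anchor to the start are known to be sound.
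- Cancel a start when this is permitted and its anchor is known to be connected by sound edges to the anchor of an earlier start on the path, removed or not.

Suppose that $M_v$ succeeds on $f$. In an interval on which $\varphi_{M_v(f[n])}$ is constant, the sound edges form an initial segment. So the sound edges of $f$ form at most $k$ maximal intervals, which we call *blocks*, and the last block is infinite. By the second rule, each maximal labelled interval on $f$ lies in one block together with the anchor of its start.

The first start $\pi$ on $f$ anchored in a given block is permanent, since removal by either operation would require an earlier anchor in that block. A later start $\sigma$ on $f$ anchored in the same block is not permanent. Indeed, suppose it were. If its tip never moved, the third rule would cancel it. If its tip moved, all edges from the anchor of $\pi$ to $\sigma$ would be sound, so $v$ would advance from $\pi$ to $\sigma$ and remove it.

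Suppose that no start on $f$ is anchored in the last block. Anchors on a path are distinct, so only finitely many starts are placed on $f$, and eventually at most $k-1$ remain. The first rule then places another one, a contradiction. So some start on $f$ is anchored in the last block, and from the first such start $v$ advances along $f$ forever. □

## 4 Good sets

Fix schemes $(I,\mathcal A)$ and $(J,\mathcal B)$ with $I\cap J=\emptyset$. Put
$$V=I\cup J,\qquad K=\sum_{v\in V}k_v,\qquad H=4K+2.$$

A vertex is *idle* if it has no start and no tip. If $y$ and its parent $x$ are both idle, we may *delete* $y$. The children of $y$ then become children of $x$ and keep the labels on their incoming edges. This preserves (M1)–(M3) and all tips.

Following labels upward from the tips of $v$ on a path leads to distinct starts of $v$. So a path has at most $2K$ vertices that are not idle. A path on which no deletion is possible therefore has fewer than $H$ vertices.

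A *configuration* is a marked tree in which every labelled edge has a label from $I$. Its *core* is the part reached from the root along labelled edges. A *pendant* at $x$ is the subtree at a child of $x$ whose incoming edge is unlabelled.

By recursion on height, let $T\le T'$ if there is an isomorphism $g$ of the marked cores such that every pendant at a core vertex $x$ is $\le$ some pendant at $g(x)$. The equivalence classes of this preorder are *types*. We often identify a configuration with its type. Let $F_T(x)$, or just $F(x)$, be the set of types that are $\le$ some pendant at $x$.

Up to isomorphism, a type is a marked core together with the sets $F(x)$. Thus types ignore how often a pendant is repeated. A core vertex has at most $|I|$ children in the core. By induction, there are finitely many types of each height, and they and their order can be computed.

A *context* is a pair $\kappa=(h,c)$, where $h\in\mathbb N$ and $0\le c_v\le k_v$ for $v\in V$. It records the height still available and the starts already used above the root. A configuration *fits* $\kappa$ if its height is at most $h$ and each $v$ has at most $k_v-c_v$ starts on each path.

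The context $\kappa(x)$ below a vertex $x$ is obtained from the path from the root to $x$, inclusive. Subtract its number of vertices from $h$, and add its numbers of starts to $c$. When cancelling in a context, $c_v>0$ counts as a start of $v$ above the root.

The next two definitions are made together, by recursion on $h$. For $h=0$ the empty set is the only good set. A configuration fitting $\kappa$ is *saturated* if $F(x)$ is good for $\kappa(x)$ at every core vertex $x$.

**Definition 5** Let $F$ be a downward closed set of types fitting $\kappa$. The game $\Gamma(\kappa,F)$ is played on configurations by a simulator S, who moves first, and a diagonalizer D.

In a move, S performs finitely many operations of members of $J$ within the core. S then changes the pendants in any way that does not shrink any set $F(x)$ in the core. The result must be saturated and belong to $F$. If S cannot move, S loses.

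In a move, D does one of the following.

- (D1) Pass, or perform one operation of a member of $I$ within the core.
- (D2) Delete a core vertex, if the rule for deletion permits it.
- (D3) Choose a core vertex $x$ with a tip of some $i\in I$, and a maximal type $U\in F(x)$. Attach a new pendant of type $U$ at $x$ and advance $i$ to its root.
- (D4) Choose an idle core vertex $x$ and a maximal type $U\in F(x)$ with an idle root. Attach a new pendant of type $U$ at $x$ and delete its root.

In an infinite play, a *run* of $v$ is a start of $v$ that is in the core from some time on and is never removed. The *tip of the run* is the current end of the $v$-labelled path from this start. A run is *infinite* if its tip changes infinitely often. Two runs are *parallel* if their tips are always comparable in the tree.

For an infinite run $r$, let $I_r\subseteq I$ and $J_r\subseteq J$ be the sets of members having an infinite run parallel to $r$. Then S wins if, for every infinite run $r$,
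$$I_r\in\mathcal A\ \Longrightarrow\ J_r\in\mathcal B .$$

**Definition 6** Let $h\geq1$. A downward closed set $F$ of types fitting $\kappa=(h,c)$ is *good* for $\kappa$ if the following hold.

- (G1) For every $X\subseteq\{i\in I:c_i<k_i\}$ there is $Y\subseteq J$ such that the single vertex with starts $X\cup Y$ is in $F$.
- (G2) S wins $\Gamma(\kappa,F)$ from every element of $F$.

**Proposition 7** *The good sets for a context can be computed. For each game $\Gamma(\kappa,F)$ and initial position, one can compute the winner and a recursive winning strategy.*

**Proof.** We use induction on $h$. Saturation refers only to smaller heights, so it is decidable.

Cores have bounded size. Give their vertices names from a fixed finite set, each vertex keeping its name as long as it is in the core. A position is described by its named, marked core and the sets $F(x)$. There are finitely many descriptions, and the moves between them can be computed.

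A run is specified by a time, a member and a name. The statements that it is a run, that it is infinite, and that two runs are parallel are first-order properties of the sequence of descriptions. So the Büchi–Landweber theorem applies. Finally, there are only finitely many sets $F$ to test. □

Theorem 2 follows from Proposition 7 and the next result.

**Theorem 8** *The following are equivalent.*

(a) $[\mathcal A]\subseteq[\mathcal B]$.

(b) *For every $h$ there is a good set for $(h,0)$.*

(c) *There is a good set for $(H,0)$.*

Clearly (b) implies (c). The other implications are proved in Sections 5 and 6.

**Note 1** In both proofs a process is represented by a configuration $W$ whose vertices are some of the strings, ordered by $\preceq$. To distinguish them from those of $W$, we call the starts and labels of the process *real*. A string enters $W$ only at the stage when it is created, and strings strictly between a vertex $x$ and its child $y$ in $W$ have no real starts.

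By (M1), if $v$ really labels the edge into $y$, then it labels the whole path from $x$ to $y$. This happens for at most one child $y$ of $x$. So a real advance into $y$ can be copied to $W$, provided that the real start or incoming label of $v$ at $x$ is shown in $W$. Conversely, for a member whose operations all come from $W$, an advance in $W$ can be copied to the process edge by edge.

## 5 Simulation

**Proof of Theorem 8, (c) implies (a).** Take a team for $\mathcal A$ and its process from Proposition 4(b). We extend the process to $J$ so that whenever a set in $\mathcal A$ follows a function, a set in $\mathcal B$ follows it too. By Proposition 4(a) this suffices.

We keep a configuration $W$ as in Note 1, showing exactly the real starts and incoming labels of its vertices. Removing the unlabelled edges splits $W$ into *components*. The top component has context $(H,0)$. A component hanging at a vertex $x$ has the context $\kappa(x)$ computed in $W$.

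To each component $C$ we assign a set $F_C$ that is good for its context, and a play of the corresponding game. In this play S uses a winning strategy and has just moved. The current position $T_C$ is thus saturated and in $F_C$. Its core is $C$, while its pendants are imaginary. We maintain the invariant
$$F_{C'}\subseteq F_{T_C}(x)\quad\text{whenever $C'$ hangs at }x\in C.\tag{1}$$

The construction handles three kinds of events, one at a time.

*Creation.* Suppose $\sigma$ is created with starts $X\subseteq I$. Let $x$ be its longest prefix in $W$, in component $C$, and put $F=F_{T_C}(x)$. This set is good for $\kappa(x)$. The deletions below keep the height of $W$ less than $H$ between stages, so $\kappa(x)$ has positive height. For the empty string, let $F$ be the given good set.

Choose $Y$ by (G1) and create $\sigma$ with starts $X\cup Y$. Add it to $W$ as a new component with set $F$, and begin a play from this single vertex.

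*Operation.* Consider an operation of a member of $I$ that changes the starts or incoming labels of a vertex of $W$. Copy it to $W$. If it takes place within a component, treat it as a move (D1) there.

Otherwise it labels the edge from some $x\in C$ to the root of a component $C'$. By (1) there is a maximal $U\in F_{T_C}(x)$ with $T_{C'}\le U$. Treat the operation as a move (D3) with $U$ in the play of $C$, identifying the core of $U$ with $C'$. The play of $C'$ ends.

*Deletion.* At the end of each stage, delete vertices of $W$ as long as possible. If the deleted vertex $y$ and its parent $x$ are in one component, this is a move (D2). Otherwise $y$ is an idle root, so its component is $C'=\{y\}$. End the play of $C'$ and make a move (D4) in the component of $x$, with a maximal $U\ge T_{C'}$.

After each move of D we let S answer. All operations of S are copied to $W$ and to the process.

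These steps preserve (1). The sets $F(x)$ never shrink, the parent of a deleted vertex inherits its set, and replacing $T_{C'}$ by $U$ only enlarges the sets in its core.

An event may change the contexts of lower components. We repair these from the top down before the next event. If the context of a component $C'$ hanging at $x\in C$ has changed, replace $F_{C'}$ by $F_{T_C}(x)$. This set is good for the new context and contains $T_{C'}$ by (1). Begin a new play from $T_{C'}$ and let S move. This also preserves (1).

A context changes only when vertices or starts above the component disappear. So a component with a fixed root is repaired only finitely often. Every stage is finite and effective, and thus we have defined a process.

Now suppose that the members of $A\in\mathcal A$ follow $f$. For $i\in A$, let $\pi_i$ be the permanent start of its last labelled interval on $f$. The $i$-labelled path from $\pi_i$ in $W$ lies on $f$.

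Its tip cannot stay at a vertex $x$ forever. While it stays there, $x$ is not idle, so no child of $x$ is deleted. At the latest when the next prefix of $f$ is created, $x$ has a child on $f$. The member $i$ eventually reaches this child.

Hence from some time on all $\pi_i$ lie in one component. This component joins a higher one only finitely often, and is then repaired only finitely often. Its last play is infinite and contains parallel infinite runs of all members of $A$. Let $r$ be one of them. Since S wins, $J_r\in\mathcal B$. The tips of an infinite run parallel to $r$ must lie on $f$, so every member of $J_r$ follows $f$. □

## 6 Diagonalization

In the game, D obtains new copies of pendants for free, and S announces its choices in advance. Against an actual team we have to force these choices and keep enough copies in stock.

**Proof of Theorem 8, (a) implies (b).** Suppose that no set is good for $(h,0)$. By the usual delaying of computations, there is an effective list of teams of total learners, indexed by $J$, such that every class in $[\mathcal B]$ is learned by a team on the list. Let $Q_e$ be the process that Proposition 4(b) gives for the $e$-th team.

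We build a process for $I$ such that for each $e$ some function $f$ with $f(0)=e$ is followed by a set in $\mathcal A$, but by no set in $\mathcal B$ in $Q_e$. By Proposition 4, these functions form a class in $[\mathcal A]-[\mathcal B]$. The constructions for different $e$ use disjoint subtrees and are dovetailed, so fix $e$. "Real" refers to our process together with $Q_e$.

*The record.* We keep a configuration $W$ whose root $x_0$ is the one-letter string $e$. It has no starts, and we put $\kappa(x_0)=(h,0)$. A new vertex is always a one-letter extension of a vertex of $W$. It is added at the stage of its creation, with its real starts and without labels.

Members of $I$ get starts only at such vertices. Their operations are performed in $W$ and copied to the process. Operations of members of $J$ are copied to $W$ only in updates. So $W$ may show starts that have really been removed, and may lack real labels.

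Let $y$ be the root of a pendant, and suppose that no member of $J$ really labels the edge into $y$. An *update* at $y$ copies the unrecorded cancellations in the core of this pendant. It then adds, from the top down, the missing labels on the edges of that core.

These are legal operations. For advances this follows from Note 1. For a cancellation at $z$, the topmost start of the member on the path is permanent and hence recorded. Also, no label of this member out of $z$ has been recorded, since the update that recorded it would have recorded the earlier cancellation.

*The stock of copies.* Let $t$ be the number of types fitting $(h,0)$, and let $B=t+|J|+1$. For $x\in W$, let $d(x)$ be its depth and $s(x)$ the number of recorded starts on the path to $x$, inclusive. Let $u(x)$ be the number of members of $I$ that label no edge out of $x$. Put
$$\rho(x)=1+(t+|I|)\,d(x)+s(x)+\bigl(t-|F(x)|\bigr)+u(x).$$
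Then $\rho(y)\ge\rho(x)$ whenever $y$ is a child of $x$. Call $x$ *rich* if every maximal type in $F(x)$ is the type of at least $B^{\rho(x)}$ pendants at $x$.

We use two procedures that call each other.

*Procedure Grow$(x)$.* This is called when $F=F(x)$ is not good for $\kappa(x)$, and $x$ and all vertices below it are rich. Put $N=B^{\rho(x)-1}$. The procedure produces $tN$ pendants at $x$ whose types are not in $F$. The pendants it works on are *set aside*: they do not count in $F(x)$, or in any enclosing position, until it returns.

If (G1) fails for some $X$, add $tN$ new children of $x$ whose starts from $I$ are $X$.

Otherwise D wins $\Gamma(\kappa(x),F)$ from some $T\in F$. We may take $T$ maximal, because a first move of S from a larger configuration is also available from a smaller one. Call Play on pendants of type $T$, one after another, until $tN$ calls have returned.

In both cases, keep $N$ of the resulting pendants that have the same type, discard the other results, and return.

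*Procedure Play$(y)$.* This is called by Grow$(x)$ on the pendant with root $y$. It conducts a play of $\Gamma(\kappa(x),F)$ on this pendant, with D using its winning strategy. Each round is as follows.

1. Update at $y$.
2. If $F(z)$ is not good for $\kappa(z)$ at some core vertex $z$, call Grow$(z)$ and go back to step 1.
3. The configuration is now saturated. If it is not in $F$, return. Otherwise the changes in steps 1 and 2 together form a legal move of S.
4. Carry out the answer of D. For (D3), use an existing pendant of the chosen type. Do the same for (D4) at a vertex $z$ if the move enlarges $F(z)$, and otherwise leave $W$ unchanged.

Richness leaves another copy of any pendant used in step 4. So the new position has the core and the sets $F(z)$ prescribed by the game.

*Interrupts.* The construction calls Grow$(x_0)$ again and again. This is possible because $F(x_0)$ is never good. The calls in progress form a chain
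$$\text{Grow}(x_0),\ \text{Play}(y_1),\ \text{Grow}(x_1),\ \text{Play}(y_2),\ \ldots$$
Its length is bounded, since the heights in the contexts decrease. Before each step of the construction we inspect $Q_e$ up to the current stage, and look for the least $\ell\geq 1$ such that

- (i) a member of $J$ really labels the edge into $y_\ell$, or
- (ii) Grow$(x_\ell)$ is in progress, and a start recorded on the path from $y_\ell$ to $x_\ell$ has really been removed.

If (i) holds, abandon Play$(y_\ell)$ and its subcalls, discard its pendant, and let Grow$(x_{\ell-1})$ continue. By Note 1, each member of $J$ causes this at most once during a call of Grow.

If only (ii) holds, abandon Grow$(x_\ell)$ and its subcalls, discard the pendants it has set aside, and send Play$(y_\ell)$ back to step 1.

Rule (i) ensures that updates are permitted. Rule (ii) ensures that all recorded starts above a new vertex are real when that vertex is added. Hence new vertices fit their contexts.

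*Richness is maintained.* The root is initially rich, as is every new leaf. A call Grow$(x)$ uses at most $tN+|J|$ of at least $BN$ copies of $T$, so at least $N$ remain. If it returns, $F(x)$ has grown and the new type has $N$ copies. If it is abandoned under (ii) and $x$ is not discarded, the ensuing update decreases $s(x)$. In both cases $\rho(x)$ drops, so $x$ is rich again.

A move (D3) at $z$ uses one copy and decreases $u(z)$. A move (D4) uses a copy only if it enlarges $F(z)$. In both cases $\rho(z)$ drops, and $B^{\rho}-1\ge B^{\rho-1}$. Pendants inherited from a deleted child $y$ come in sufficient numbers because $\rho(y)\ge\rho(z)$. All other changes leave the copies in place and do not increase $\rho$.

*The outcome.* The calls Grow$(x_0)$ are never abandoned, and at most $t$ of them return. So some call is in progress forever. Take the innermost such call. It is not a call of Grow, since Grow waits for only finitely many new strings and makes only finitely many subcalls. Hence it is some Play$(y)$.

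Every round of this call is completed. Indeed, each return to step 1 comes with the enlargement of some $F(z)$ or the removal of a start, in a core whose vertices are fixed during steps 1 and 2. So the play is infinite, and D wins it. There is therefore an infinite run $r$ with $I_r\in\mathcal A$ and $J_r\notin\mathcal B$. Let $f$ be the union of its tips. All members of $I_r$ follow $f$.

Suppose $j\in J$ follows $f$ in $Q_e$. By (i), $j$ never labels the edge into $y$. So its last interval on $f$ begins at a permanent start $\pi\succeq y$. The string $\pi$ enters $W$ and is never deleted, and it is in the core once the tip of $r$ has passed it. Thus it gives a run of $j$ whose tips lie on $f$.

Suppose the tip of this run stayed at $z$ forever. Once the tip of $r$ is below $z$, there is a core child of $z$ on $f$. This child cannot be deleted, because $z$ is not idle. After $j$ has really reached it, the next update moves the tip, a contradiction.

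Hence $j\in J_r$. Since $J_r\notin\mathcal B$, no set in $\mathcal B$ follows $f$. This completes the proofs of Theorems 8 and 2. □

## 7 Explicit inclusions

Jain, Stephan and Terwijn [11, Theorem 9] proved that the union of a $\mathrm{BC}_m$-class and a $\mathrm{BC}_n$-class is in $\mathrm{BC}_{m+n+1}$. The next result shows that their theorem accounts for all inclusions between teams of semantic members of which one has to succeed.

**Theorem 9** *Let all members be semantic, and let $\mathcal A$ and $\mathcal B$ consist of all nonempty subsets of $I$ and $J$. Then $[\mathcal A]\subseteq[\mathcal B]$ if and only if there is a map $p:I\to J$ with*
$$\sum_{p(i)=j}k_i\le k_j\qquad\text{for all }j\in J.$$

**Proof.** Given $p$, combine the learners in each set $p^{-1}(j)$ by the union theorem just quoted.

For the converse, fix $i\in I$. An *$i$-path* is a configuration whose core is a path labelled throughout by $i$, with a start of $i$ at the root and no other start from $I$. In a given context, call a saturated $i$-path *$(q,j)$-heavy* if $j$ labels an edge of its core and one of the following holds:

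- $q=1$;
- at the last core vertex $x$, the set $F(x)$ contains a type that is $(q-1,j)$-heavy in the context $\kappa(x)$.

A $(q,j)$-heavy type thus comes with $q$ nested cores. Put $L_1=H$ and $L_q=1+(|J|+1)L_{q-1}$.

*Claim.* If $F$ is good for $(h,c)$, $h\ge L_q$ and $c_i\le k_i-q$, then for some $j$ the set $F$ contains a $(q,j)$-heavy type whose nested cores have at most $L_q$ vertices in total.

To prove this, use (G1) to begin a play from a single vertex whose only start from $I$ is that of $i$. Let S play to win.

For $q=1$, let D delete a core vertex whenever possible. Otherwise D applies (D3) at the end of the core, with a maximal type whose core is one vertex without starts from $I$. Such a type exists by saturation and (G1), since the core then has fewer than $H$ vertices. The run of $i$ is infinite, so at some move S labels an edge. The position after that move is as required.

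For $q>1$, consider a position after a move of S, with last core vertex $x$. By induction, $F(x)$ contains a $(q-1,j)$-heavy type $U$ for some $j$. If $j$ labels an edge of the present core, we are done. Otherwise D applies (D3) with a maximal type above $U$. This removes the start of $i$ at the root of $U$ and gives an $i$-path on which $j$ labels an edge. Labels are never lost in this play, so this happens at most $|J|$ times. The core therefore has at most $1+|J|L_{q-1}$ vertices, which leaves enough height for the induction hypothesis. This proves the claim.

Apply the claim with $c_i=0$ and $q=k_i$. Each nested core contains a start of $j$. At the end of the innermost core we find a good set for a context $(h',c')$ with
$$h'\ge h-L_{k_i},\qquad c'\ge c,\qquad c'_j\ge c_j+k_i,$$
and the counts of the other members of $I$ are unchanged. Put $p(i)=j$.

By Theorem 8(b) we can begin with the context $(\sum_iL_{k_i},0)$ and do this for every $i\in I$ in turn. Every context satisfies $c_j\le k_j$, so $p$ is as required. □

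**Corollary 10** *For $b,b'\ge1$ and $m,n\in\mathbb N$,*
$$[1,b]\mathrm{BC}_m\subseteq[1,b']\mathrm{BC}_n\iff b\le b'\left\lfloor\frac{n+1}{m+1}\right\rfloor .$$
*In particular, $\mathrm{BC}_{n+1}$ is contained in no criterion $[a,b]\mathrm{BC}_n$.*

Syntactic mind changes behave differently, since $\mathrm{Ex}_{n+1}\subseteq[1,2]\mathrm{Ex}_n$.

Next we turn to unbounded mind changes. By [11, Theorems 17 and 18], $\mathrm{BC}_m\subseteq[1,l]\mathrm{Ex}$ if and only if $l>m$. The same number of Ex-learners suffices for a whole team.

**Theorem 11** *For $1\le a\le b$, $m\in\mathbb N$ and $l\geq 1$, we have $[a,b]\mathrm{BC}_m\subseteq[1,l]\mathrm{Ex}$ if and only if $l>m$.*

**Proof.** By the result just quoted, it remains to show that $[1,b]\mathrm{BC}_m\subseteq[1,m+1]\mathrm{Ex}$. Take the process of the given team, and let $1\le q\le m+1$. On input $f$, a *$q$-witness* for a member $v$ is one of the following:

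- a list of $q$ distinct prefixes of $f$ that carry permanent starts of $v$;
- a number $n$ such that $v$ labels no edge of $f$ below $f[n]$.

A false witness is eventually refuted. The learner $N_q$ takes the first unrefuted candidate for each $v$. From each candidate that is a list, it obtains a program for $g_\tau$, where $\tau$ is the longest string in the list. It drops the programs seen to give a wrong value. It then outputs a program, depending only on the remaining set, that dovetails these programs and returns the first value found.

Suppose some member follows $f$. Let $q$ be the least number of permanent starts on $f$ of such a member. Then every member has a $q$-witness, so the candidates of $N_q$ converge. For a member attaining the minimum, the witness lists all its permanent starts on $f$, and so $g_\tau=f$. Hence $N_q$ Ex-learns $f$. □

Write $\mathrm{Ex}_*=\mathrm{Ex}$ and $\mathrm{BC}_*=\mathrm{BC}$.

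**Corollary 12** *Inclusion is decidable among all criteria $[a,b]\mathrm{Ex}_m$ and $[a,b]\mathrm{BC}_m$ with $1\le a\le b$ and $m\in\mathbb N\cup\{*\}$.*

**Proof.** If both bounds are finite, use Theorem 2.

By [14,15], $[a,b]\mathcal I=[1,\lfloor b/a\rfloor]\mathcal I$ for $\mathcal I\in\{\mathrm{Ex},\mathrm{BC}\}$. By [16], $[1,l+1]\mathrm{Ex}\not\subseteq[1,l]\mathrm{BC}$ and $\mathrm{BC}\not\subseteq[1,l]\mathrm{Ex}$ for all $l$. This settles the case where neither bound is finite.

By the union theorem, every team criterion with a finite bound is contained in some $\mathrm{BC}_n$. So it is contained in BC, and it does not contain Ex, since $\mathrm{Ex}\not\subseteq\mathrm{BC}_n$ [11, Theorem 2]. Furthermore $[a,b]\mathrm{Ex}_m\subseteq\mathrm{Ex}$, by dovetailing as above the first $m+1$ programs of each member. The remaining case is Theorem 11. □

The algorithm of Theorem 2 is far from efficient, since each level of height adds an exponential to our bound on the number of types. Theorem 9 shows that the problem for general team schemes is at least as hard as bin packing. We leave its exact complexity open. Our proof does not cover ordinal bounds on mind changes, anomalous hypotheses, or learning from text.
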